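\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\nac}{\mathsf{nac}}
\newcommand{\Smin}{S_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Capa}{Cap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}

\title{Stabilizer states minimize the output entropy of\\ qubit Pauli channels up to a constant factor}
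\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for every $n$-qubit pure state $\Psi$ there is a stabilizer state $\Phi$ such that $S(\Lambda(\Phi))\leq C\, S(\Lambda(\Psi))$ for every $n$-qubit Pauli channel $\Lambda$, however correlated its noise. Here $S$ is the von Neumann entropy and $C$ is an absolute constant, which cannot be taken to be $1$. Consequently, the minimum output entropy of these channels is additive up to a factor $2C$ over any number of tensor factors. Moreover, the gap between $n$ and the classical capacity is given, up to the same factor, by a single-letter classical formula. The proof uses the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}
An $n$-qubit \emph{Pauli channel} is a map $\Lambda_\nu(\rho)=\sum_x\nu(x)W_x\rho W_x$, where $\nu$ is any probability distribution on $\FF_2^{2n}$ and $W_x$ is the Weyl (or Pauli) operator labelled by $x$. We consider the following question about these channels.

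\begin{problem}[Stabilizer optimizers]\label{prob:main}
Suppose that some input state gives a small output entropy for a Pauli channel. Must there be a stabilizer state whose output entropy is comparably small?
\end{problem}

The minimum output entropy $\Smin(\Lambda)=\min_\rho S(\Lambda(\rho))$ governs classical communication. By the coding theorem of~\cite{Hol98,SW97} and Pauli covariance, the classical capacity of an $n$-qubit Pauli channel is
\begin{equation}\label{eq:capacity}
\Capa(\Lambda)=n-\lim_{m\to\infty}\frac1m\,\Smin(\Lambda^{\otimes m}).
\end{equation}
King showed that the limit can be dropped for $n=1$ and for depolarizing channels~\cite{King02,King03}. In these cases stabilizer inputs are optimal. For phase-insensitive bosonic Gaussian channels, the optimality of Gaussian inputs was proved in~\cite{GHG15}. For general channels, Hastings~\cite{Has09} showed that $\Smin$ is not additive. One can then ask for additivity up to a constant factor, which Montanaro~\cite{Mon13} studied for random channels. As far as we know, neither Problem~\ref{prob:main} nor this weak form of additivity had been settled for Pauli channels with arbitrary correlations.

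\paragraph{Inverse theorems and Pauli channels.}
Our starting point is the inverse theorem for the Gowers-$3$ norm of quantum states. Let $\Psi=\proj{\psi}$ and let $p_\Psi(x)=2^{-n}\bra\psi W_x\ket\psi^2$ be its characteristic distribution. Building on~\cite{AD24}, Arunachalam, Bravyi and Dutt proved the following; see also~\cite{BvDH24,MT24}.

\begin{theorem}[\cite{ABD24}]\label{thm:abd}
If $\Exp_{x\sim p_\Psi}\bra\psi W_x\ket\psi^2\geq\gamma$, then $p_\Psi(L)\geq\poly(\gamma)$ for some Lagrangian subspace $L\subseteq \FF_2^{2n}$.
\end{theorem}

This can be read as a statement about the Pauli channel with noise $\nu=p_\Psi$: if $\ket\psi$ passes through it with fidelity $\gamma$, then some stabilizer state passes through it with fidelity $\poly(\gamma)$. The proof relies on this particular $\nu$, which gives substantial weight to a set of small doubling. We prove a statement of the same kind for the von Neumann entropy, with no assumption on $\nu$.

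\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $n$-qubit pure state $\Psi$ there is a stabilizer state $\Phi$ such that, for every $n$-qubit Pauli channel $\Lambda$,
\[
S(\Lambda(\Phi))\leq C\, S(\Lambda(\Psi)).
\]
\end{theorem}

The state $\Phi$ does not depend on the channel, and there is no additive error. The constant we obtain is large, and Section~\ref{sec:discussion} shows that $C=1$ is impossible.

The least output entropy of a stabilizer input is the classical quantity
\[
h(\Lambda_\nu)=\min_{L\text{ Lagrangian}}H(x\bmod L),\qquad x\sim\nu ,
\]
where $H$ is the Shannon entropy. Since $C$ does not depend on $n$, Theorem~\ref{thm:main} also applies to tensor powers, and it controls the limit in Eq.~\eqref{eq:capacity}.

\begin{theorem}\label{thm:capacity}
Let $C$ be as in Theorem~\ref{thm:main}. For any Pauli channels $\Lambda_1,\ldots,\Lambda_m$, each on any number of qubits,
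\[
\frac1{2C}\sum_{i=1}^m\Smin(\Lambda_i)\leq\Smin(\Lambda_1\otimes\cdots\otimes\Lambda_m)\leq\sum_{i=1}^m\Smin(\Lambda_i).
\]
For every $n$-qubit Pauli channel $\Lambda$,
\[
\frac{h(\Lambda)}{2C}\leq n-\Capa(\Lambda)\leq h(\Lambda).
\]
\end{theorem}

The rate $n-h(\Lambda)$ is achieved by a classical code written in a fixed stabilizer basis. So non-stabilizer inputs, entanglement across channel uses and collective decoding can together reduce the required redundancy by at most a constant factor.

We also obtain a stabilizer covering theorem for sets of Weyl operators that need not have any additive structure.

\begin{corollary}\label{cor:cover}
Let $A\subseteq\FF_2^{2n}$. Suppose that for some state $\ket\psi$ the vectors $W_x\ket\psi$, $x\in A$, span a space of dimension $R$. Then $A$ is covered by at most $R^C$ cosets of one Lagrangian subspace, and by at most $2R^C$ Lagrangian subspaces.
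\end{corollary}

Separately, Section~\ref{sec:discussion} gives a short proof of the conjecture in additive combinatorics that was posed in~\cite{AD24} and left open in~\cite{ABD24}.

\section{Proof of main result}
\subsection{Notation}
Logarithms are to base $2$. Vector spaces over $\FF_2$ are finite, and random variables take finitely many values.

For $x=(a,b)\in\FF_2^{2n}$ let $W_x=i^{a\cdot b}\bigotimes_jX^{a_j}Z^{b_j}$. The symplectic form is defined by $W_xW_y=(-1)^{[x,y]}W_yW_x$. A subspace is \emph{isotropic} if the form vanishes on it, and \emph{Lagrangian} if it is maximal with this property. Expanding $\Tr(\Psi W_x\Psi W_x)$ in the Weyl basis gives the known identity (see~\cite{GNW21})
\begin{equation}\label{eq:selfdual}
\sum_zp_\Psi(z)(-1)^{[x,z]}=\bra\psi W_x\ket\psi^2 .
\end{equation}
Let $\Phi=\proj\phi$ be a stabilizer state with Lagrangian $L$. The vectors $W_x\ket\phi$ and $W_y\ket\phi$ are parallel if $x+y\in L$ and orthogonal otherwise. Hence
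\begin{equation}\label{eq:stabentropy}
S(\Lambda_\nu(\Phi))=H(x\bmod L),\qquad x\sim\nu .
\end{equation}

Suppose that a quantum register $B$ is in the state $\rho_y$ when a random variable $Y$ equals $y$, and put $\rho=\Exp\rho_Y$. We write $S(B)=S(\rho)$, $S(B\mid Y)=\Exp S(\rho_Y)$ and $I(Y;B)=S(B)-S(B\mid Y)$. We use the relative entropy $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ for any positive semidefinite $\sigma$ whose support contains that of $\rho$. It does not increase under channels, even when $\Tr\sigma\neq1$. It also satisfies
\begin{equation}\label{eq:donald}
\Exp D(\rho_Y\|\sigma)=I(Y;B)+D(\rho\|\sigma).
\end{equation}

We need two results from additive combinatorics. For random elements $X_1,X_2$ of an $\FF_2$-vector space, their Ruzsa distance is
\[
d[X_1;X_2]=H(X_1'+X_2')-\tfrac12H(X_1)-\tfrac12H(X_2),
\]
where $X_1',X_2'$ are independent copies of $X_1,X_2$. It is unchanged when either variable is translated.

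\begin{fact}[Entropic Balog--Szemer\'edi--Gowers lemma, {\cite[Lemma A.2]{GGMT25}}]\label{fact:bsg}
Let $X_1,X_2$ be jointly distributed, and let $X_3=X_1+X_2$. Then
\[
\Exp_{s\sim X_3}d\big[(X_1\mid X_3=s);(X_2\mid X_3=s)\big]\leq3I(X_1;X_2)+2H(X_3)-H(X_1)-H(X_2).
\]
\end{fact}

\begin{fact}[Entropic polynomial Freiman--Ruzsa theorem, {\cite[Theorem 1.8]{GGMT25}}]\label{fact:pfr}
For every random element $X$ of an $\FF_2$-vector space there is a subspace $V$ with $2d[X;U_V]\leq11\,d[X;X]$, where $U_V$ is uniform on $V$. In particular,
\[
H(X\bmod V)\leq11\,d[X;X],\qquad\dim V\leq H(X)+11\,d[X;X].
\]
\end{fact}

The last two bounds follow from the identity $2d[X;U_V]=2H(X\bmod V)+\dim V-H(X)$ and the inequality $H(X)\leq H(X\bmod V)+\dim V$.

\subsection{Main lemma}
Let $G$ be an $\FF_2$-vector space and let $\mu$ be a distribution on its dual $G^*$. For $z\in G^*$ and a subspace $U\subseteq G$, let $z_U$ be the restriction of $z$ to $U$. We say that $\mu$ is \emph{spread over} a subspace $L\subseteq G$ if, for $z\sim\mu$,
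\begin{equation}\label{eq:spread}
H(z_U\mid z_L)\geq\tfrac14\dim(U/L)\qquad\text{for every subspace }U\supseteq L .
\end{equation}
For $x\in G$, define the unit vector
\[
\ket{f_x}=\sum_{z\in G^*}\sqrt{\mu(z)}\,(-1)^{z(x)}\ket z .
\]
If $x$ is uniform on a subspace $U$, then the mixture of these vectors has entropy $H(z_U)$. Our main lemma passes from subspaces to arbitrary distributions.

\begin{theorem}\label{thm:lemma}
There is an absolute constant $C_0$ such that, if $\mu$ is spread over $L$, then every random element $x$ of $G$ satisfies
\[
H(x\bmod L)\leq C_0\,S\big(\Exp\proj{f_x}\big).
\]
\end{theorem}

Let $B$ be a register holding $\ket{f_x}$. We will reveal $x$ through a decreasing chain of random cosets, each of which gives away as little information about $x$ as possible. If small cosets say little about $B$, then independent samples of $x$ satisfy many additive relations, and this makes the next step of the chain cheap. The information revealed about $x$ can therefore be charged to the information revealed about $B$, which is at most $S(B)$ in total.

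\paragraph{From additive relations to cosets.}
We begin with a statement about random walks. We will need both its uniformity in $T$ and the factor $1+\delta$ in the dimension.

\begin{proposition}\label{prop:walk}
For every $\delta\in(0,1)$ there is a constant $K_\delta\geq1$ with the following property. Let $y_1,\ldots,y_T$ be independent samples from a distribution $\nu$ on an $\FF_2$-vector space, and suppose that $\Pr[y_1+\cdots+y_T=0]\geq2^{-g}$. Then there is a coset $c+V$ with
\[
\dim V\leq(1+\delta)g\qquad\text{and}\qquad\nu(c+V)\geq2^{-K_\delta g/T}.
\]
\end{proposition}

The closest earlier result is a lemma of Green and Peluse~\cite[Lemma 3.3]{GP26}. It says that if a uniform element of a random subspace has entropy $g$, then the random subspace lies in one fixed subspace of dimension $O(g)$ with probability at least $2^{-O(g)}/2$. As they do, we condition, apply Facts~\ref{fact:bsg} and~\ref{fact:pfr}, and pass to a quotient. To obtain the factor $1+\delta$, we first condition repeatedly until the entropy stabilizes.

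\begin{claim}\label{claim:step}
Let $\delta\in(0,1)$ and $R=\lceil66/\delta\rceil$. Let $M$ be a random linear map from $\FF_2^T$ to an $\FF_2$-vector space. Let $J$ denote a uniform element of $\FF_2^T$, independent of all other variables, and put $u=H(MJ\mid J)$. Then there are a random variable $Y$, jointly distributed with $M$, and a subspace $V_Y$ determined by $Y$, such that
\[
I(M;Y)\leq Ru,\qquad\Exp\dim V_Y\leq(1+\delta)u,\qquad H(MJ\bmod V_Y\mid J,Y)\leq\delta u .
\]
\end{claim}

\begin{proof}
Let $J',J_1,J_2,\ldots$ be further independent uniform elements of $\FF_2^T$. Put
\[
Y_r=(J_i,MJ_i)_{i\leq r},\qquad u_r=H(MJ\mid J,Y_r).
\]
Then $u=u_0\geq u_1\geq\cdots\geq0$, and the chain rule gives $I(M;Y_r)=\sum_{i<r}u_i\leq ru$. Since $\sum_{r=0}^{R-1}(u_r-u_{r+2})\leq2u$, we can fix $r<R$ with
\[
u_r-u_{r+2}\leq2u/R\leq\delta u/33 .
\]

Condition on $(Y_r,J_{r+1},J')$ and consider the variables $MJ'$ and $M(J'+J_{r+1})$, whose sum is $MJ_{r+1}$. Any two of $J'$, $J_{r+1}$ and $J'+J_{r+1}$ are independent and uniform. So, on average over the conditioning, each of the three variables has entropy $u_r$, and the first two have mutual information $u_r-u_{r+1}$. Once their sum is also fixed, the first two are translates of each other. Let $X_{y,j}$ have the distribution of $Mj$ given $Y_{r+1}=y$. Fact~\ref{fact:bsg} gives
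\[
\Exp_{(y,j)\sim(Y_{r+1},J')}d[X_{y,j};X_{y,j}]\leq3(u_r-u_{r+1}).
\]
Set $Y=(Y_{r+1},J')$, so that $I(M;Y)\leq Ru$. Let $V_{(y,j)}$ be the subspace given by Fact~\ref{fact:pfr} for $X_{y,j}$. Then
\[
\Exp\dim V_Y\leq u_{r+1}+33(u_r-u_{r+1})\leq(1+\delta)u
\]
and
\[
H(MJ'\bmod V_Y\mid Y)\leq33(u_r-u_{r+1}).
\]

It remains to replace $J'$ by $J$. For any jointly distributed $X_1,X_2$ and any linear map $\pi$,
\[
H(\pi X_1)=I(\pi X_1;\pi X_2)+H(\pi X_1\mid\pi X_2)\leq I(X_1;X_2)+H(\pi(X_1+X_2)).
\]
Apply this given $(Y,J)$, with $X_1=MJ$, $X_2=M(J+J')$ and $\pi$ the quotient by $V_Y$. The average of $I(X_1;X_2)$ is $u_{r+1}-u_{r+2}$. Therefore
\[
H(MJ\bmod V_Y\mid J,Y)\leq(u_{r+1}-u_{r+2})+33(u_r-u_{r+1})\leq\delta u .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
We may assume that the probability equals $2^{-g}$. After rescaling $\delta$, it suffices to take $\delta\leq1/2$ and prove the dimension bound $(1+5\delta)g$.

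Let $M$ have the distribution of the matrix with columns $y_1,\ldots,y_T$, conditioned on their sum being zero. We first show that $u=H(MJ\mid J)\leq g$. Write $\nu_a$ for the $a$-fold convolution of $\nu$. If $j\in\FF_2^T$ has weight $a$, then $Mj$ has the distribution
\[
P(w)=2^g\nu_a(w)\nu_{T-a}(w).
\]
The inequality $D(P\|\nu_{T-a})\geq0$ says that $\Exp_P\log(1/\nu_a)\leq g$. Similarly $\Exp_P\log(1/\nu_{T-a})\leq g$. Hence $H(P)\leq-g+g+g=g$, as required.

Apply Claim~\ref{claim:step} to $M$. For each value $y$ of $Y$, apply it again to $M\bmod V_y$ conditioned on $Y=y$, and pull the resulting subspace back from the quotient. Continue for $t$ rounds. All bounds in the claim are linear in $u$, so they can be averaged over the conditioning. We obtain a variable $Y$, recording all rounds, and a subspace $V$ determined by $Y$, with
\[
I(M;Y)\leq\frac{Rg}{1-\delta},\qquad\Exp\dim V\leq\frac{1+\delta}{1-\delta}\,g\leq(1+4\delta)g,\qquad H(MJ\bmod V\mid J,Y)\leq\delta^tg .
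\]
Each column of $M$ can be written as $Me_i=MJ+M(J+e_i)$. So $H(M\bmod V\mid Y)\leq2T\delta^tg$, which is at most $g$ for large $t$. The variable $Y^*=(Y,M\bmod V)$ then satisfies $I(M;Y^*)\leq(2R+1)g$.

Let $\beta(V)=\max_c\nu(c+V)$. Given $Y^*$, every column of $M$ lies in a known coset of $V$. The conditional distribution of $M$ therefore has relative entropy at least $T\log(1/\beta(V))$ with respect to $\nu^{\otimes T}$. The unconditional distribution has relative entropy $g$. Eq.~\eqref{eq:donald} gives
\[
\Exp\big[T\log(1/\beta(V))\big]\leq I(M;Y^*)+g\leq(2R+2)g .
\]
Hence some value of $V$ satisfies
\[
\dim V+\frac{\delta}{2R+2}\,T\log(1/\beta(V))\leq(1+5\delta)g .
\]
Both terms on the left are nonnegative, so both conclusions follow.
\end{proof}

\paragraph{From overlaps to cosets.}
From now on $\mu$ is spread over $L$. A \emph{flat} is a coset $Z=c+V$ with $V\supseteq L$, and its \emph{rank} is $\rk Z=\dim(V/L)$.

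Fix a flat $F=c_0+U$ of rank $N\geq128$. We first turn Eq.~\eqref{eq:spread} into a pointwise bound. We also write $\mu$ for the distributions of the restrictions of $z\sim\mu$. Define
\[
\iota(z)=\log\frac{\mu(z_L)}{\mu(z_U)},\qquad \mathcal E=\{z:\iota(z)\geq N/8\},\qquad q=\mu(\mathcal E),
\]
where $z$ ranges over the support of $\mu$. We have $\Exp\iota\geq N/4$ and $\Exp2^\iota\leq2^N$. Jensen's inequality on $\mathcal E$ gives
\[
N/4\leq N/8+q\log(2^N/q)\leq N/8+qN+1 .
\]
So $q\geq1/16$. Let $\mu'$ be $\mu$ conditioned on $\mathcal E$. Then
\begin{equation}\label{eq:pointwise}
\mu'(w)\leq16\cdot2^{-N/8}\,\mu(w_L)\qquad\text{for all }w\in U^* .
\end{equation}
Define $\ket{f'_x}$ in the same way as $\ket{f_x}$, with $\mu'$ in place of $\mu$. For a flat $Z\subseteq F$, let $\Pi_Z$ be the orthogonal projector onto the span of the vectors $\ket{f'_y}$, $y\in Z$.

\begin{claim}\label{claim:overlap}
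Let $C_1=64K_{1/32}$. For every flat $Z\subseteq F$ and every distribution $\nu$ on $F$,
\[
\Exp_{x\sim\nu}\bra{f'_x}\Pi_Z\ket{f'_x}\leq\max_{Z^+}\,\nu(Z^+)^{1/C_1},
\]
where the maximum is over flats $Z^+\subseteq F$ with $\rk Z^+\leq\rk Z+\frac{31}{32}N$.
\end{claim}

\begin{proof}
Let $\varepsilon\in(0,1)$ be at most the left side. It suffices to find an admissible $Z^+$ with $\nu(Z^+)\geq\varepsilon^{C_1}$. Write $Z=c+V$ and $r=\rk Z$. If $N<64\log(1/\varepsilon)$, then some coset of $V$ in $F$ has measure at least $2^{-N}\geq\varepsilon^{64}$, and we are done. So assume that $N\geq64\log(1/\varepsilon)$.

Identify $\ket{f'_x}$ with the function $(-1)^{z(x)}$ in $L^2(\mu')$. The range of $\Pi_Z$ consists of the functions of $z_V$, multiplied by $(-1)^{z(c)}$. Thus, for $x\in F$,
\[
\bra{f'_x}\Pi_Z\ket{f'_x}=\Exp\Big[\Exp\big[(-1)^{z(x+c)}\bigm|z_V\big]^2\Big]=\Exp(-1)^{(z+z')(x+c)},
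\]
where $z,z'\sim\mu'$ have the same restriction to $V$ and are independent given it. Let $\tau$ be the distribution of $(z+z')_U$, viewed as an element of $(U/V)^*$. By Cauchy--Schwarz and Eq.~\eqref{eq:pointwise},
\[
\max_t\tau(t)=\tau(0)=\sum_{w\in U^*}\frac{\mu'(w)^2}{\mu'(w_V)}\leq16\cdot2^{-N/8}\sum_{v\in V^*}\mu(v_L)=2^{4-N/8+r}.
\]
Here terms with $\mu'(w)=0$ are omitted.

Let $y=(x+c)\bmod V$, where $x\sim\nu$. This is a random element of $U/V$, a space of dimension $N-r$. Put $\widehat\nu(t)=\Exp(-1)^{t(y)}$. We have shown that $\sum_t\tau(t)\widehat\nu(t)\geq\varepsilon$. For even $T$ and independent copies $y_i$ of $y$, Fourier inversion and Jensen's inequality give
\[
\Pr[y_1+\cdots+y_T=0]=2^{r-N}\sum_t\widehat\nu(t)^T\geq\frac{2^{r-N}}{\tau(0)}\sum_t\tau(t)\widehat\nu(t)^T\geq2^{-7N/8-4}\,\varepsilon^T .
\]
Take the largest even $T$ with $T\log(1/\varepsilon)\leq N/32$. Then $T\geq2$ and $N/T\leq64\log(1/\varepsilon)$. Since $N\geq128$, the probability above is at least $2^{-15N/16}$.

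Proposition~\ref{prop:walk}, with $\delta=1/32$, gives a coset in $U/V$ of dimension at most $\frac{33}{32}\cdot\frac{15}{16}N\leq\frac{31}{32}N$. It contains $y$ with probability at least $2^{-K_{1/32}N/T}\geq\varepsilon^{C_1}$. Its preimage in $F$ is the required flat.
\end{proof}

\paragraph{From information to cosets.}
The next claim gives a random flat that always contains $x$. Its cost is measured by information about the quantum register.

\begin{claim}\label{claim:gain}
There is an absolute constant $C_2$ with the following property. Let $x$ be a random element of a flat $F$ of any rank $N$. Let $Y$ be jointly distributed with $x$, and let $Y$ determine a flat $Z_Y$ with $x\in Z_Y\subseteq F$. Given $(x,Y)$, let $B$ be in the state $\ket{f_x}$. Then, for every $\lambda\geq0$, there is a random flat $Z$ with $x\in Z\subseteq F$ and
\[
I(x;Z)+\lambda\Exp\rk Z\leq C_2\big(I(Y;B)+1\big)+\lambda\Big(\Exp\rk Z_Y+\tfrac{31}{32}N\Big).
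\]
\end{claim}

\begin{proof}
If $N<128$, take $Z=x+L$. This has rank $0$ and satisfies $I(x;Z)\leq128$. So assume that $N\geq128$, and let $\nu$ be the distribution of $x$.

Measure whether $z\in\mathcal E$ on the register $B$. The outcome is independent of $(x,Y)$. With probability $q\geq1/16$, the register is left in the state $\ket{f'_x}$. If $B'$ denotes a register in this state, data processing gives
\begin{equation}\label{eq:truncate}
I(Y;B')\leq16\,I(Y;B).
\end{equation}

We construct $Z$ by the standard duality of rate-distortion theory~\cite{Csi74}. For a probability distribution $\omega$ on the flats contained in $F$, put
\[
s(x)=\sum_{Z\ni x}\omega(Z)2^{-\lambda\rk Z}\leq1 .
\]
Choose $\omega$ to maximize $\Exp\log s(x)$. Then $s>0$ on the support of $\nu$. Moving $\omega$ towards the point mass at a flat $Z^+$ cannot increase the objective. Differentiating in this direction gives
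\begin{equation}\label{eq:kkt}
\Exp\big[\mathbf 1_{Z^+}(x)/s(x)\big]\leq2^{\lambda\rk Z^+}\qquad\text{for every flat }Z^+\subseteq F .
\end{equation}
Given $x$, choose a flat $Z\ni x$ with probability $\omega(Z)2^{-\lambda\rk Z}/s(x)$. Put $\ell(x)=\lfloor\log(1/s(x))\rfloor\geq0$. Then
\begin{equation}\label{eq:rate}
I(x;Z)+\lambda\Exp\rk Z\leq\Exp\log\frac{\Pr[Z\mid x]}{\omega(Z)}+\lambda\Exp\rk Z=\Exp\log\frac1{s(x)}\leq\Exp\ell(x)+1 .
\end{equation}

It remains to bound $\Exp\ell(x)$. Let $\kappa=1/(2C_1)$, and define
\[
\rho=\Exp\proj{f'_x},\qquad\sigma=\Exp\big[2^{\kappa\ell(x)}\proj{f'_x}\big].
\]
Fix a value $y$ of $Y$, and put $b_y=\lambda(\rk Z_y+\frac{31}{32}N)$. Let $A_j=\{x:\ell(x)=j\}$. By Eq.~\eqref{eq:kkt}, every flat $Z^+\subseteq F$ of rank at most $\rk Z_y+\frac{31}{32}N$ satisfies $\nu(A_j\cap Z^+)\leq2^{b_y-j}$. Apply Claim~\ref{claim:overlap} to $Z_y$ and to $\nu$ conditioned on $A_j$, whenever $\nu(A_j)>0$. Since $C_1\geq1$, we obtain
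\[
\Exp_{x\sim\nu}\big[\mathbf 1_{A_j}(x)\bra{f'_x}\Pi_{Z_y}\ket{f'_x}\big]\leq\min\big\{1,\,2^{2\kappa(b_y-j)}\big\}.
\]
Multiplying by $2^{\kappa j}$ and summing over $j$ gives
\[
\Tr(\Pi_{Z_y}\sigma)\leq2^{\kappa b_y}\sum_{j\geq0}2^{-\kappa|j-b_y|}\leq C_3\,2^{\kappa b_y},\qquad C_3=\frac2{1-2^{-\kappa}} .
\]
The state $\rho_y$ of $B'$ given $Y=y$ is supported on the range of $\Pi_{Z_y}$. Data processing for the measurement $\{\Pi_{Z_y},I-\Pi_{Z_y}\}$ therefore gives
\[
D(\rho_y\|\sigma)\geq-\log\Tr(\Pi_{Z_y}\sigma)\geq-\kappa b_y-\log C_3 .
\]
Data processing for the preparation $x\mapsto\proj{f'_x}$ gives
\[
D(\rho\|\sigma)\leq D(\nu\|2^{\kappa\ell}\nu)=-\kappa\Exp\ell(x).
\]
Substituting these two bounds into Eq.~\eqref{eq:donald}, we find
\[
\Exp\ell(x)\leq\frac{I(Y;B')+\log C_3}{\kappa}+\Exp b_Y .
\]
The claim follows from Eqs.~\eqref{eq:truncate} and~\eqref{eq:rate}.
\end{proof}

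We will remove the additive errors by taking tensor powers, using the following observation.

\begin{claim}\label{claim:tensor}
If $\mu$ is spread over $L\subseteq G$, then $\mu^{\otimes m}$ is spread over $L^m\subseteq G^m$.
\end{claim}

\begin{proof}
Let $U\supseteq L^m$ and let $z=(z^1,\ldots,z^m)\sim\mu^{\otimes m}$. Put $U_i=U\cap(G^i\times L^{m-i})$, so that $U_0=L^m$ and $U_m=U$. Let $V_i\supseteq L$ be the projection of $U_i$ to the $i$th coordinate. Then $U_i/U_{i-1}\cong V_i/L$.

The restriction $z_{U_{i-1}}$ is determined by $z^i_L$ and $(z^j)_{j\neq i}$. Given these variables, $z_{U_i}$ determines $z^i_{V_i}$. By independence,
\[
H(z_{U_i}\mid z_{U_{i-1}})\geq H(z^i_{V_i}\mid z^i_L)\geq\tfrac14\dim(U_i/U_{i-1}).
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lemma}]
We may assume that $N_0=\dim(G/L)\geq1$. Put $N_j=(63/64)^jN_0$. Since $(63/64)^{300}\leq1/64$,
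\begin{equation}\label{eq:scales}
N_{j+300}+\tfrac{31}{32}N_j\leq N_{j+1}.
\end{equation}

We construct random flats $G=Z_0\supseteq Z_1\supseteq\cdots$, all containing $x$, with $\Exp\rk Z_j\leq N_j$. Write $Y_j=(Z_0,\ldots,Z_j)$. Having constructed $Y_j$, define for $r\geq0$
\[
\varphi_j(r)=\min\big\{I(x;Z\mid Y_j):\ x\in Z\subseteq Z_j,\ \Exp\rk Z\leq r\big\}.
\]
The minimum is over conditional distributions of the flat $Z$ given $(x,Y_j)$. The choice $Z=x+L$ is always feasible, and the minimum exists by compactness. Let $Z_{j+1}$ attain it at $r=N_{j+1}$, and put $a_j=\varphi_j(N_{j+1})$.

The function $\varphi_j$ is nonincreasing. It is also convex, because mutual information is convex in the channel. Hence it has a subgradient $-\lambda_j\leq0$ at $N_{j+1}>0$. It follows that every random flat $Z$ with $x\in Z\subseteq Z_j$ satisfies
\begin{equation}\label{eq:subgradient}
a_j+\lambda_jN_{j+1}\leq I(x;Z\mid Y_j)+\lambda_j\Exp\rk Z .
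\end{equation}

For each value of $Y_j$, apply Claim~\ref{claim:gain} to the conditional distribution, with $F=Z_j$, $Y=Y_{j+300}$, $Z_Y=Z_{j+300}$ and $\lambda=\lambda_j$. Averaging, we obtain a random flat $Z$ for which the right side of Eq.~\eqref{eq:subgradient} is at most
\[
C_2\big(I(Y_{j+300};B\mid Y_j)+1\big)+\lambda_j\big(N_{j+300}+\tfrac{31}{32}N_j\big).
\]
By Eq.~\eqref{eq:scales}, the terms involving $\lambda_j$ can be dropped from both sides. We conclude that
\[
a_j\leq C_2\big(S(B\mid Y_j)-S(B\mid Y_{j+300})+1\big).
\]

Choose $t=O(\log(2N_0))$ with $N_t\leq1$. The chain rule gives $I(x;Y_t)=\sum_{j<t}a_j$. Moreover, $H(x\bmod L\mid Y_t)\leq\Exp\rk Z_t\leq1$. The numbers $S(B\mid Y_j)$ lie in $[0,S(B)]$, so telescoping gives
\[
H(x\bmod L)\leq1+\sum_{j<t}a_j\leq300\,C_2\,S(B)+O(\log(2N_0)),
\]
with an absolute implied constant.

By Claim~\ref{claim:tensor}, this bound also applies to $m$ independent copies of $x$. In that case both entropies and $N_0$ are multiplied by $m$. Dividing by $m$ and letting $m\to\infty$ proves the theorem with $C_0=300\,C_2$.
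\end{proof}

\subsection{Putting everything together}
\paragraph{The stabilizer state.}
Let $G=\FF_2^{2n}$, identified with its dual by the symplectic form, and let $z\sim\mu=p_\Psi$. We need the following uncertainty relation. It is a conditional version of the bound on $p_\Psi$ over a subgroup that was used in~\cite{ABD24}.

\begin{claim}\label{claim:uncertainty}
Let $U\subseteq G$ be a subspace. Let $Q=\{x\in U:[x,U]=0\}$, and write $\dim U=\dim Q+2k$. Then $H(z_U\mid z_Q)\geq k$.
\end{claim}

\begin{proof}
Let $m=\dim Q$. After a Clifford change of basis~\cite{FCY04}, the Weyl operators of $U$ are $W_y\otimes Z^b\otimes I$, with $y\in\FF_2^{2k}$ and $b\in\FF_2^m$. Here $Z^b$ is a tensor product of Pauli $Z$ operators, and $Q$ is given by $y=0$.

For $s\in\FF_2^m$, let $\rho_s$ be the unnormalized state of the first $k$ qubits when the next $m$ qubits are measured with outcome $s$. Then
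\[
\bra\psi W_y\otimes Z^b\otimes I\ket\psi=\sum_s(-1)^{b\cdot s}\Tr(\rho_sW_y).
\]
Label the functional $(y,b)\mapsto[y,v]+b\cdot e$ by $(v,e)$. By Eq.~\eqref{eq:selfdual}, Fourier inversion and orthogonality of the Weyl operators,
\begin{align*}
\Pr[z_U=(v,e)]&=4^{-k}\sum_s\sum_y(-1)^{[y,v]}\Tr(\rho_sW_y)\Tr(\rho_{s+e}W_y)\\
&=2^{-k}\sum_s\Tr(\rho_sW_v\rho_{s+e}W_v)\\
&\leq2^{-k}\sum_s\Tr(\rho_s)\Tr(\rho_{s+e})=2^{-k}\Pr[z_Q=e].
\end{align*}
So every conditional probability of $z_U$ given $z_Q$ is at most $2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ minimize $H(z_U)-\frac14\dim U$ over all subspaces $U\subseteq G$. Comparing $L$ with any $U\supseteq L$ shows that $p_\Psi$ is spread over $L$.

Apply Claim~\ref{claim:uncertainty} with $U=L$. Replacing $L$ by $Q$ lowers the objective by at least $k-\frac14\cdot2k=k/2$. So $k=0$, and $L$ is isotropic. Let $\Phi$ be a stabilizer state whose Lagrangian contains $L$. This choice depends only on $\Psi$.

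Now let $\Lambda=\Lambda_\nu$ be any Pauli channel, and let $x\sim\nu$. By Eq.~\eqref{eq:selfdual}, $\langle f_x|f_y\rangle=|\bra\psi W_xW_y\ket\psi|^2$. Thus the vectors $\ket{f_x}$ have the same Gram matrix as the vectors $W_x\ket\psi\otimes\overline{W_x\ket\psi}$, and the two mixtures have the same entropy. The second mixture has marginals $\Lambda(\Psi)$ and $\overline{\Lambda(\Psi)}$. Eq.~\eqref{eq:stabentropy}, Theorem~\ref{thm:lemma} and subadditivity now give
\[
S(\Lambda(\Phi))\leq H(x\bmod L)\leq C_0\,S\big(\Exp\proj{f_x}\big)\leq2C_0\,S(\Lambda(\Psi)).\qedhere
\]
\end{proof}

\paragraph{Additivity and capacity.}
For stabilizer inputs, additivity up to a factor $2$ follows from the chain rule.

\begin{claim}\label{claim:additive}
For any Pauli channels $\Lambda_1,\ldots,\Lambda_m$, we have $h(\Lambda_1\otimes\cdots\otimes\Lambda_m)\geq\frac12\sum_ih(\Lambda_i)$.
\end{claim}

\begin{proof}
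Let $x=(x_1,\ldots,x_m)$ be the noise, which has independent components. Let $L$ be a Lagrangian for the joint system. Define
\[
V_i=\{v:(0,\ldots,0,v,*,\ldots,*)\in L\},\qquad V_i'=\{v:(*,\ldots,*,v,0,\ldots,0)\in L\},
\]
where $v$ is in position $i$ and the starred entries may be chosen freely. Since $L$ is isotropic, $[V_i,V_i']=0$. So $V_i\cap V_i'$ is isotropic, and
\[
h(\Lambda_i)\leq H\big(x_i\bmod (V_i\cap V_i')\big)\leq H(x_i\bmod V_i)+H(x_i\bmod V_i').
\]
The variables $x\bmod L$ and $x_1,\ldots,x_{i-1}$ together determine $x_i\bmod V_i$. Hence
\[
H(x\bmod L)=\sum_iI(x_i;x\bmod L\mid x_1,\ldots,x_{i-1})\geq\sum_iH(x_i\bmod V_i).
\]
The chain rule in the reverse order gives the same bound with $V_i'$. Adding the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
By concavity, $\Smin$ is attained on a pure state. So Theorem~\ref{thm:main} and Eq.~\eqref{eq:stabentropy} give $h(\Lambda)/C\leq\Smin(\Lambda)\leq h(\Lambda)$ for every Pauli channel. A tensor product of Pauli channels is a Pauli channel, so Claim~\ref{claim:additive} gives
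\[
\Smin\Big(\bigotimes_i\Lambda_i\Big)\geq\frac1C\,h\Big(\bigotimes_i\Lambda_i\Big)\geq\frac1{2C}\sum_ih(\Lambda_i)\geq\frac1{2C}\sum_i\Smin(\Lambda_i).
\]
The upper bound follows by taking product inputs. In particular, $\frac1m\Smin(\Lambda^{\otimes m})$ lies between $h(\Lambda)/(2C)$ and $h(\Lambda)$ for every $m$. Now apply Eq.~\eqref{eq:capacity}.
\end{proof}

\paragraph{Stabilizer covering.}
To prove Corollary~\ref{cor:cover}, let $L$ be the Lagrangian of the state $\Phi$ that Theorem~\ref{thm:main} assigns to $\ket\psi$. Choose one element of $A$ from each coset of $L$ that meets $A$, and let $\nu$ be uniform on these elements. The state $\Lambda_\nu(\Psi)$ has rank at most $R$. So $H(x\bmod L)\leq C\log R$, and there are at most $R^C$ such cosets.

For $v,v'\in L$ we have $[c+v,c+v']=[c,v]+[c,v']$. Splitting a coset $c+L$ according to the value of $[c,v]$ therefore gives at most two commuting sets. Each of them lies in a Lagrangian subspace. \qed

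\subsection{Discussion}\label{sec:discussion}
\paragraph{The constant cannot be $1$.}
Xu, Schwonnek and Winter~\cite{XSW24} found seven Pauli operators $P_1,\ldots,P_7$, no three of which commute pairwise, and a pure state with $\sum_i\bra\psi P_i\ket\psi^2>2$. For a stabilizer state this sum is at most $2$. Consider the channel that applies each $P_i$ with probability $t/7$ and otherwise does nothing. As $t\to0$, its output entropy on a pure state is
\[
\Big(1-\frac17\sum_i\bra\psi P_i\ket\psi^2\Big)\,t\log(1/t)+O(t).
\]
So for small $t$ no stabilizer input is optimal. We do not determine the best value of $C$, nor whether $\Smin$ is exactly additive for Pauli channels.

\paragraph{Comparison to fidelity statements.}
Theorem~\ref{thm:main} concerns the von Neumann entropy, and we do not derive Theorem~\ref{thm:abd} from it. Nor do we settle whether Theorem~\ref{thm:abd} holds with $p_\Psi$ replaced by an arbitrary distribution. That statement is a polynomial version of the fractional coloring conjecture of King, Gosset, Kothari and Babbush~\cite{KGKB24}, whose original form was refuted in~\cite{SLH26}. Corollary~\ref{cor:cover} gives a polynomial, dimension-free covering under a different hypothesis, namely small rank in place of large expectation values.

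\paragraph{The conjecture of Arunachalam and Dutt.}
For $A\subseteq\FF_2^{2n}$, let $\nac(A)$ be the largest size of a pairwise anticommuting subset of $A$. Conjecture 1.2 of~\cite{AD24} states that if $|A|\geq2^n/K$ and $|A+A|\leq K|A|$, then $\nac(A+A)\leq\poly(K,\nac(A))$. This is true, even without the assumption on $|A|$. The proof is independent of the rest of the paper.

\begin{proposition}
If $A\subseteq\FF_2^{2n}$ is nonempty and $|A+A|\leq K|A|$, then
\[
\nac(A+A)\leq4K^{24}\big(4\,\nac(A)+24\log K+9\big).
\]
\end{proposition}

\begin{proof}
By~\cite[Theorem 1.2]{GGMT25}, $A$ is covered by at most $2K^{12}$ cosets of a subspace $V$ with $|V|\leq|A|$. Let the symplectic form have rank $2k$ on $V$.

Some coset $c+V$ contains at least $|V|/(2K^{12})$ elements $c+v$ of $A$. At least half of them share the same value of $[c,v]$, and for these $[c+v,c+v']=[v,v']$. Taking these vectors $v$ modulo the radical of $V$, we obtain a set $E\subseteq\FF_2^{2k}$ with $|E|\geq4^k/(4K^{12})$ and $\nac(E)\leq\nac(A)$.

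The matrix $((-1)^{[v,v']})$ on $\FF_2^{2k}$ has operator norm $2^k$. So in any set $E'$ with $|E'|\geq2^{k+1}$, the average of $(-1)^{[v,v']}$ is at most $1/2$. Some element of $E'$ then anticommutes with at least a quarter of $E'$. Starting from $E$, repeatedly choose such an element and keep only the elements that anticommute with it. This can be done at most $\nac(A)$ times. Hence $|E|\,4^{-\nac(A)}<2^{k+1}$, which gives
\[
k<2\,\nac(A)+12\log K+3 .
\]

Finally, $A+A$ is covered by at most $4K^{24}$ cosets of $V$. The form has rank at most $2k+2$ on the span of each coset. The Gram matrix of $t$ pairwise anticommuting elements has rank at least $t-1$ over $\FF_2$. So each coset contains at most $2k+3$ pairwise anticommuting elements, and the bound follows.
\end{proof}

\end{document}
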